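# TAIL PROBABILITY AND TAUBERIAN PROPERTY OF REDESCENDING *M*-ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tail of a redescending *M*-estimate of location in $\mathbf R^d$ is determined on the logarithmic scale, as the sample size and the level $t$ tend to infinity in any manner. The estimate is a global minimizer for a radial loss of fixed scale that approaches its bound fast enough, such as the biweight. The density $f$ is subject to regularity conditions at infinity. The answer involves a function-valued saddlepoint and a sequence of packing constants. On the line, the large deviation rate grows like $t^{4/3}$ for normal data and like $\log\log t$ for Cauchy data. When $-\log f$ is asymptotically an increasing radial function, we prove a Tauberian theorem: it is regularly varying with index $\beta>0$ if and only if the rate is regularly varying with index $\beta^2/(\beta+d)$. The asymptotic form of the rate then determines that of $-\log f$ if $\beta>d$, and can fail to do so for every $\beta\le d$.

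*Key Words and Phrases:* Large deviation, Packing density, Redescending *M*-estimate, Regular variation, Saddlepoint, Tail probability, Tauberian theorem.

## 1. Introduction

Saddlepoint approximations go back to Daniels (1954). Field and Hampel (1982) developed them for *M*-estimates with monotone scores; see also Field and Ronchetti (1990). Takeuchi (2006) examined the far tail and gave the relation $\alpha(t)\sim-\log(1-F(t))/(2M)$ for the saddlepoint of a score with supremum $M$. His standing assumptions admit redescending scores, but his proof of this relation treats increasing ones. Here we find the tail law of redescending estimates, and we determine how much it reveals about the underlying distribution.

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbf R^d$ with density $f$. For a loss $\rho$ with values in $[0,1]$, put $K=1-\rho$ and

$$S_n(s)=\sum_{i=1}^nK(X_i-s),\qquad H_n=\max_sS_n(s).$$

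The *M*-estimate $T_n$ is any measurable maximizer of $S_n$, with one convention. If $H_n=1$, every observation is a maximizer, and we take an observation nearest to the coordinatewise median. The rate of $T_n$ is

$$I(t)=\liminf_{n\to\infty}-\frac1n\log P(|T_n|>t).$$

For the median and for bounded monotone scores, Jurečková (1981) showed under conditions on $F$ that, for fixed $n$, the logarithm of the tail is about $n/2$ times that of one observation. Kester and Kallenberg (1986) studied rates of location estimates and their behavior at infinity. He et al. (1990) and Kušnier and Mizera (2001) related tails to breakdown points. For nonconvex criteria there are general exponential bounds and large deviation theorems; see Sieders and Dzhaparidze (1987) and Arcones (2006). To our knowledge, these results do not give the order of growth of $I(t)$ for a bounded loss. Our starting point is the observation of Huber (1984) that the breakdown point of such an estimate depends on the sample: about $H_n$ coincident outliers suffice.

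In Section 2 we construct a saddlepoint which measures the cost of making $H_n$ small. In Section 3 we prove a continuity theorem for the associated packing problem. Section 4 contains the main result, Theorem 4.2, which evaluates $\log P(|T_n|>t)$ as $\min(n,t)\to\infty$. In Section 5 we prove the Tauberian theorems, two of which need an additional radial condition.

The following assumptions are in force throughout.

(A. 1) $f=e^{-V}$, where $V$ is continuous and tends to infinity with $|x|$. For some $0<\theta<1$ we have $\int f^{1-\theta}<\infty$. Moreover,

$$V(y)/V(x)\to1\quad\text{as}\quad|x|\to\infty,\ \ |y-x|/|x|\to0.$$

(A. 2) $K(x)=k(|x|)$, where $k\ge0$ is continuous and nonincreasing, $k(0)=1$, and $k$ is strictly decreasing where it is positive. For some $r_0\ge1$ and $0<\gamma<2^{-d}$ we have $k(2r)\le\gamma k(r)$ for $r\ge r_0$.

NOTE 1.1. (A. 1) holds for the normal, Laplace, logistic and Student densities on the line, and for the multivariate normal and elliptical Student densities. (A. 2) holds for the losses of Tukey, Hampel, Andrews and Welsch, and for the truncated square.

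NOTE 1.2. The usual scalar saddlepoint cannot describe the tail. If $d=1$ and $\psi=\rho'$ vanishes outside $[-b,b]$, then for all $\alpha$,

$$\int e^{\alpha\psi(x-t)}f(x)\,dx\ge P(|X_1-t|>b)\to1 .$$

So the exponent of the usual approximation tends to zero. That approximation concerns roots of the estimating equation, not global minima; see Skovgaard (1990) and Jensen and Wood (1998).

Let $\kappa=\int K$, which is finite by (A. 2), and let $v$ be the volume of the unit ball. We put

$$W(t)=\min_{|x|\ge t}V(x),\qquad G(p,t)=-\log\int_{|x|>t}f(x)^p\,dx .$$

The function $W$ is continuous and nondecreasing. Positive constants $c,C$ may change from line to line. They may depend on $f$, $K$ and fixed auxiliary parameters such as $\varepsilon$, but not on $n,m,t,a,p$.

## 2. Existence of the Saddlepoint

Let $\phi$ be positive, bounded and integrable. For a probability density $q$ write $D(q|\phi)=\int q\log(q/\phi)$, and define

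$$J_\phi(a)=\inf\{D(q|\phi):q\le a\},\qquad J=J_f,\qquad\Lambda(y)=\inf_{a>0}\{J(a)+ay\}.$$

The function $J$ is nonnegative and nonincreasing. For $\lambda>0$ put

$$\alpha_\lambda=\log_+(\phi/\lambda),\qquad Z_\lambda=\int\min(\phi,\lambda),\qquad q_\lambda=\phi\, e^{-\alpha_\lambda}/Z_\lambda .$$

The next theorem is an explicit case of the duality for minimum divergence problems; compare Csiszár (1975).

THEOREM 2.1. (i) *For each $a>0$ there is a unique $\lambda$ with $\lambda/Z_\lambda=a$, and*

$$J_\phi(a)=D(q_\lambda|\phi)=-\log Z_\lambda-a\int\alpha_\lambda .$$

(ii) *For each $y>0$ there is a unique $\lambda$ with $\int\log_+(f/\lambda)=y$, and*

$$\Lambda(y)=-\log\int\min(f,\lambda).\tag{2.1}$$

*The infimum defining $\Lambda$ is attained. As $y\to\infty$, we have $\Lambda(y)\to\infty$ and $\Lambda(y)=o(y)$.*

PROOF. The function $Z_\lambda/\lambda=\int\min(\phi/\lambda,1)$ decreases continuously and strictly from $\infty$ to $0$. So does $\int\log_+(f/\lambda)$ on $(0,\max f)$. For any $\lambda$, any $a$ and any density $q\le a$,

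$$D(q|\phi)=D(q|q_\lambda)-\log Z_\lambda-\int q\alpha_\lambda\ge-\log Z_\lambda-a\int\alpha_\lambda .$$

If $a=\lambda/Z_\lambda$, then $q_\lambda\le a$, with equality wherever $\alpha_\lambda>0$. So $q=q_\lambda$ gives equality above. This proves (i), (2.1) and the attainment. Finally $Z_\lambda\to0$ as $\lambda\to0$, and $\Lambda(y)\le J(a)+ay$ for every $a>0$. □

NOTE 2.2. In (ii), the pair $(q_\lambda,\alpha_\lambda)$ is a saddlepoint of $D(q|f)+\int q\alpha$, where $\alpha\ge0$ and $\int\alpha=y$. The multiplier is a function because a global maximum of $S_n$ imposes one inequality for each $s$.

We need two stability lemmata. Fix $0<\varepsilon<1/2$. By (A. 1) there is $\tau=\tau(\varepsilon)\in(0,1)$ such that, for every fixed $L$,

$$|V(y)-V(x)|\le\theta\varepsilon V(x)+C\quad\text{whenever}\quad|y-x|\le\tau|x|+L.\tag{2.2}$$

For $g$ bounded below, Jensen's inequality gives

$$\int qg\le D(q|f)+\log\int fe^g,\qquad\text{and in particular}\qquad\theta\int qV\le D(q|f)+C.\tag{2.3}$$

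LEMMA 2.3. (i) *For all $a>0$, $J(a/(1+\tau))\le(1+\varepsilon)J(a)+C$.*

(ii) *If $|\log(\phi/f)|\le\theta\varepsilon V+C$, then $|J_\phi(a)-J(a)|\le\varepsilon J(a)+C$ for all $a>0$.*

PROOF. (i) Dilate the minimizer $q$ for $J(a)$ by the factor $1+\tau$. The new density is at most $a/(1+\tau)$. Its divergence exceeds $J(a)$ by at most $\int q(x)\{V((1+\tau)x)-V(x)\}dx$. Now apply (2.2) and (2.3).

(ii) Both minimizers are bounded by multiples of $f^{1-\theta\varepsilon}$, so their divergences from $f$ and $\phi$ are finite. For each of them, (2.3) gives $|D(q|\phi)-D(q|f)|\le\varepsilon D(q|f)+C$. □

LEMMA 2.4. (i) *For $p\ge1$ and $t\ge1$,*

$$(p-1)W(t)\le G(p,t)\le p\{(1+\varepsilon)W(t)+C\}-d\log t,\qquad G(1,t)\ge\theta W(t)-C.$$

(ii) *We have $W(t)\ge\frac d2\log t-C$. For fixed $b>0$, $W(bt)\ge cW(t)$ for large $t$.*

(iii) *For fixed $R>0$, large $t$ and all $p\ge1$,*

$$\int_{|x|>t+R}f^{(1+\theta\varepsilon)p}\ge e^{-(1+3\varepsilon)G(p,t)-Cp},\qquad\int_{|x|>t-R}f^{(1-\theta\varepsilon)p}\le e^{-(1-2\varepsilon)G(p,t)+Cp}.$$

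PROOF. On $|x|>t$ we have $f^p\le e^{-(p-1)W(t)}f$ and $f\le e^{-\theta W(t)}f^{1-\theta}$. This gives the lower bounds in (i). Let $x_t$ attain $W(t)$. For the upper bound, integrate over the open ball with center $(1+\tau/2)x_t$ and radius $\tau|x_t|/2$, and use (2.2).

The first part of (ii) follows from (i) and $G(1,t)\ge0$. The second follows by iterating $W((1+\tau)t)\le V((1+\tau)x_t)\le2W(t)$, which holds for large $t$.

For (iii), substitute $x=(1\pm R/t)y$. By (2.2), the first integral is at least $\exp\{-G((1+3\theta\varepsilon)p,t)-Cp\}$, and the second is at most $\exp\{-G((1-2\theta\varepsilon)p,t)+Cp\}$. Now $G(\cdot,t)$ is concave, and $G(1-\theta,t)\ge0$ for large $t$. Hence $G(p,t)/(p-1+\theta)$ is nonincreasing in $p>1-\theta$. Since $\theta p\le p-1+\theta$ for $p\ge1$, the assertions follow. □

## 3. Continuity Theorem

The *height* of a finite or countable family of points $x_i$, with repetitions allowed, is $\sup_s\sum_iK(x_i-s)$. Let $N(L,u)$ be the largest size of a family in $[0,L]^d$ of height at most $u$. Since $N(L',u)\le\lceil L'/L\rceil^dN(L,u)$, we may define

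$$\delta_m=\lim_{L\to\infty}\frac{N(L,m)}{L^d}=\inf_{L>0}\frac{N(L,m)}{L^d},\qquad m=2,3,\dots$$

If $K$ were the indicator of a ball, this would be the greatest density of centers in an $m$-fold ball packing.

A family of height at most $u$ has at most $2u$ points in any translate of $\{K\ge1/2\}$. Hence it has at most $Cur^d$ points in any ball of radius $r\ge1$. More generally, let $R\ge r_0$, and suppose a family has at most $Ar^d$ points in every ball of radius $r\ge R$. Summing over dyadic shells gives

$$\sum_{|x_i-s|\ge R}K(x_i-s)\le\sum_{l\ge0}A(2^{l+1}R)^d\gamma^lk(R)\le CAR^dk(R).\tag{3.1}$$

By (A. 2), $R^dk(R)\to0$ as $R\to\infty$. In particular a sparse lattice has height at most 2, so $\delta_m>0$.

We call the cubes $L(z+[0,1)^d)$, $z\in\mathbf Z^d$, *cells*. The following theorem says that the packing density is continuous at each integer height $m\ge2$, uniformly in $m$.

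THEOREM 3.1. *We have $\delta_m\le m/\kappa$, and $\delta_m\sim m/\kappa$ as $m\to\infty$. For every $\tau>0$ there is $L\ge1$ such that the following hold for all sufficiently small $\eta>0$, simultaneously for all $m\ge2$.*

(i) *A family of height at most $(1+\eta)m$ has at most $(1+\tau)\delta_mL^d$ points in each cell.*

(ii) *There is a family with the same number $N\ge\delta_mL^d/(1+\tau)$ of points in every cell, whose height remains at most $(1-\eta)m$ when each point is moved by at most $\eta$.*

PROOF. *Step 1: large $m$.* Integrating $\sum K(x_i-s)$ over $[-R,L+R]^d$ gives

$$N(L,u)\int_{|x|\le R}K\le u(L+2R)^d.$$

So for any $\zeta\in(0,1)$ and all large $L$, we have $N(L,u)\le(1+\zeta)uL^d/\kappa$ for every $u$. In particular $\delta_m\le m/\kappa$.

Take the lattice $\Delta\mathbf Z^d$ with $\Delta^{-d}=(1-\zeta)m/\kappa$. After moves of size at most $\eta$, its height is at most

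$$\Delta^{-d}\int k\big((|x|-\eta-\Delta\sqrt d)_+\big)\,dx.$$

The integral tends to $\kappa$ as $\eta,\Delta\to0$. So the height is at most $(1-\eta)m$ for small $\eta$ and $m\ge m_0(\zeta)$. Each cell contains at least $\lfloor L/\Delta\rfloor^d$ lattice points, and we discard any surplus. For $L\ge1$ and large $m_0$, this number is at least $(1-\zeta)^2mL^d/\kappa$. Hence $\delta_m\sim m/\kappa$. With $\zeta$ small, (i) and (ii) follow for $m\ge m_0$, all large $L$ and small $\eta$.

Finitely many $m$ remain. It suffices to treat each of them for all large $L$, with $\eta$ small depending on $L$.

*Step 2: assertion* (i) *for fixed $m$.* For large $L$ we have $N(L,m)\le(1+\tau)\delta_mL^d$. The height is continuous on the compact set of families of $N(L,m)+1$ points in $[0,L]^d$, and it exceeds $m$ there. Hence it exceeds $(1+\eta)m$ there for small $\eta$.

*Step 3: lowering the height.* Fix $m$ and $b>1$. Let $x_1,\dots,x_N\in[0,\ell]^d$ have height at most $m$. We construct $N$ points in $[0,b^2\ell+1]^d$ of height at most $m-c_0$, where $c_0>0$ does not depend on $\ell$ or on the family.

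Order the $x_i$ by their first coordinate. Let $A=A(m)$ bound the number of points in a unit ball, and put

$$\chi(x)=(1-|x|)_+,\qquad u_i=\sum_{l<i}\chi(x_l-x_i),\qquad y_i=b^2x_i+\zeta u_ie_1.$$

Here $e_1$ is the first coordinate vector, and $\zeta>0$ satisfies $\zeta A\le1$ and $2\zeta A\le b^2-b$. The $y_i$ lie in the required cube.

Let $j<i$ and $r=|x_i-x_j|$. In $u_i-u_j$, the terms with $j\le l<i$ sum to at least $(1-r)_+$. The terms with $l<j$ sum to at most $2Ar$ in absolute value. Since $(x_i-x_j)\cdot e_1\ge0$,

$$|y_i-y_j|\ge\max\{b^2r,\ \zeta(1-r)\}-2\zeta Ar\ge\max\{br,\ \zeta(1-(2A+1)r)\}.$$

So the $y_i$ are $2\sigma$-separated for some $\sigma=\sigma(m,b)>0$, and the map $y_i\mapsto x_i$ is $1/b$-Lipschitz.

By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of $\mathbf R^d$ to $\mathbf R^d$ extends to $\mathbf R^d$ with the same constant. Given $s$, put $r_i=|y_i-s|$. The image $s'$ of $s$ under such an extension satisfies $|x_i-s'|\le r_i/b$. Therefore $\sum k(r_i/b)\le m$.

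Suppose $\sum k(r_i)>3/2$. At most one $r_i$ is less than $\sigma$. By (3.1), the terms with $r_i\ge R$ contribute at most $1/4$, for some $R=R(\sigma)$. The remaining terms are bounded in number, so one of them satisfies $k(r_i)\ge c_1>0$. On the compact set $\{r\in[\sigma,R]:k(r)\ge c_1\}$ we have $k(r/b)-k(r)\ge c_2>0$. Thus $\sum k(r_i)\le m-c_2$. As $m\ge2$, we may take $c_0=\min(c_2,1/2)$.

*Step 4: assertion* (ii) *for fixed $m$.* Choose $b>1$ with $b^{2d}<1+\tau$, and apply Step 3 with $N=N(\ell,m)\ge\delta_m\ell^d$. Place a copy of the resulting cube at the center of each cell of side $L=b^2\ell+1+2R'$, where $R'\ge\sigma$.

The periodic family is $2\sigma$-separated, and an open ball of radius $R'$ meets at most one copy. By (3.1), its height is at most $m-c_0/2$ for a large $R'$ independent of $\ell$. By (3.1) and the uniform continuity of $K$, sufficiently small moves leave the height at most $m-c_0/4$. Finally $N\ge\delta_mL^d/(1+\tau)$ for all large $L$. □

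We now combine the saddlepoint with the packing constants.

PROPOSITION 3.2. *For every $\varepsilon>0$ and every sufficiently small $\eta>0$ there is $C$ such that, for all $m\ge2$, $n\ge1$ and $n/(1+\eta)\le n'\le n$,*

$$P(H_{n'}\le(1+\eta)m)\le\exp\{-(1-\varepsilon)nJ(\delta_m/n)+Cn\},\tag{3.2}$$

$$P(H_n\le(1-\eta)m)\ge\exp\{-(1+\varepsilon)nJ(\delta_m/n)-Cn\}.\tag{3.3}$$

PROOF. It suffices to obtain the factors $1\mp O(\varepsilon)$ for small $\varepsilon$. Take $\tau$ from (2.2), apply Theorem 3.1 with $\tau/3$, and let $\eta\le\min(\tau/3,\varepsilon)$.

For (3.2), let $\phi$ equal the supremum of $f$ on each cell, and put $a=(1+\tau)\delta_m/n$. Take $\alpha=\alpha_\lambda$ from Theorem 2.1(i). It is constant on cells. On the event in (3.2), each cell contains at most $an'L^d$ observations, so $\sum_{i\le n'}\alpha(X_i)\le an'\int\alpha$. By Markov's inequality, the probability is at most

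$$e^{an'\int\alpha}\Big(\int\phi e^{-\alpha}\Big)^{n'}=e^{-n'J_\phi(a)}.$$

Lemma 2.3, which applies by (2.2), gives (3.2).

For (3.3), let $\phi$ equal the infimum of $f$ on each cell. Let $(z_j)$ be the family of Theorem 3.1(ii), and put

$$a=\frac N{nL^d}\ge\frac{\delta_m}{(1+\tau)n}.$$

Let $B_j$ be the part of the cell of $z_j$ within distance $\eta$ of $z_j$. Its volume is at least $(\eta/\sqrt d)^d$, and $f\ge N^{-1}\sum_j\phi(z_j)1_{B_j}$. Points taken from sets $B_j$ with distinct indices have height at most $(1-\eta)m$. Hence

$$P(H_n\le(1-\eta)m)\ge c^n\sum_{j_1,\dots,j_n\ \text{distinct}}\pi_{j_1}\cdots\pi_{j_n},\qquad\pi_j=\phi(z_j)L^d/N.\tag{3.4}$$

Take $q,\alpha,Z$ from Theorem 2.1(i), and put $p_j=q(z_j)L^d/N$. Then $\pi_j=Ze^{\alpha(z_j)}p_j$, $\sum p_j=1$ and $p_j\le1/n$. On the set $\mathcal S=\{j:\alpha(z_j)>0\}$ we have $p_j=1/n$, so $\mathcal S$ has $l\le n$ elements. Also $\sum_{\mathcal S}\alpha(z_j)=an\int\alpha$.

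Keep in (3.4) only the tuples which contain all of $\mathcal S$. For these,

$$\prod_i\pi_{j_i}=e^{-nJ_\phi(a)}\prod_ip_{j_i}.$$

The elements of $\mathcal S$ can be placed in $n!/(n-l)!$ ways. The other indices have total weight $(n-l)/n$, and each successive choice removes at most $1/n$ of it. The sum of $\prod p_{j_i}$ over these tuples is therefore at least

$$\frac{n!}{(n-l)!}\cdot\frac1{n^l}\cdot\frac{(n-l)!}{n^{n-l}}=\frac{n!}{n^n}\ge e^{-n}.$$

Lemma 2.3 completes the proof. □

## 4. Tail Probability of the Estimate

Define

$$E(n,t)=\inf_{m\ge2}\big\{G(m,t)+nJ(\delta_m/n)\big\},\tag{4.1}$$

where $m$ runs over the integers. The first term is the cost of a cluster of $m$ observations beyond $t$. The second is the cost of spreading the other observations so thinly that they cannot compete with the cluster. For large $t$ the infimum is attained, by Lemma 2.4(i).

LEMMA 4.1. *For every $\varepsilon>0$, all large $t$ and all $n$, we have $E(n,t)\ge W(t)$ and*

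$$n\Lambda(\kappa W(t))-W(t)\le E(n,t)\le(1+\varepsilon)n\Lambda(\kappa W(t))+CW(t).$$

*Consequently $n=o(E(n,t))$ and $E(n,t)=o(nW(t))$ as $\min(n,t)\to\infty$.*

PROOF. The lower bounds follow from $G(m,t)\ge(m-1)W(t)$ and $J(\delta_m/n)\ge J(m/(\kappa n))\ge0$.

For the upper bound, let $a$ attain $\Lambda(\kappa W(t))$, and take $m=m_0+\lceil(1+\varepsilon)\kappa an\rceil$. For a large fixed $m_0$, Theorem 3.1 gives $\delta_m\ge an$. Also $G(m,t)\le(1+2\varepsilon)mW(t)$ for large $t$. This proves the bound after renaming $\varepsilon$.

The last assertions follow from $2E(n,t)\ge n\Lambda(\kappa W(t))$, the upper bound, and Theorem 2.1. □

THEOREM 4.2. *Under* (A. 1) *and* (A. 2),

$$-\log P(|T_n|>t)\sim E(n,t)\quad\text{as}\quad\min(n,t)\to\infty.$$

PROOF. Fix $0<\varepsilon<1/2$. Take $\tau$ from (2.2) and $\eta<1$ from Proposition 3.2. If $k$ is everywhere positive, require also that $\eta<k(r_0)$. Write $E=E(n,t)$. Since $n=o(E)$, it suffices to show for large $n$ and $t$ that

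$$e^{-(1+3\varepsilon)E-Cn}\le P(|T_n|>t)\le e^{-(1-2\varepsilon)E+Cn}.\tag{4.2}$$

*Lower bound.* Let $m$ attain (4.1). Then $m<n$, because $(m-1)W(t)\le E=o(nW(t))$. Choose $0<r<R$ with $k(r)>1-\eta/2$ and $k(R-r)<\eta/2$.

Suppose that $|X_1|>t+R$, that $X_2,\dots,X_m$ lie within $r$ of $X_1$, and that the other observations have height at most $(1-\eta)m$. For $|s|\le t$ we then have

$$S_n(s)<(1-\eta/2)m<S_n(X_1),$$

so $|T_n|>t$. Removing observations cannot increase the height. Hence, by independence and (2.2), this event has probability at least

$$e^{-Cm}\int_{|x|>t+R}f^{(1+\theta\varepsilon)m}\cdot P(H_n\le(1-\eta)m).\tag{4.3}$$

Lemma 2.4(iii) and (3.3) give the lower bound in (4.2).

*Upper bound.* By (3.1) we can choose $R\ge r_0$ so that, in any family of height $u$, the points at distance at least $R$ from any $s$ contribute at most $\eta u/(1+\eta)$ at $s$. If $K$ has compact support, we also require $k(R)=0$. Let $m$ now be the number of observations at distance less than $R$ from $T_n$. Then

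$$1\le H_n\le(1+\eta)m.\tag{4.4}$$

For fixed $b>0$, consider the event that at least $bn$ observations have norm greater than $bt$. By Lemma 2.4, its probability is at most

$$2^nP(|X_1|>bt)^{bn}\le e^{Cn-cnW(t)}.$$

Since $E=o(nW(t))$, this is within the upper bound in (4.2). We call such events negligible, and we divide $\{|T_n|>t\}$ into three cases.

*Case 1: $H_n=1$.* If more than half of the observations have norm at most $r$, the coordinatewise median has norm at most $r\sqrt d$. Our convention then gives $|T_n|\le3r\sqrt d$. So this case is negligible.

*Case 2: $m\ge2$.* The $m$ observations near $T_n$ have norm greater than $t-R$. So the part with $m>\eta n/(1+\eta)$ is negligible. Otherwise $n-m\ge n/(1+\eta)$. The $m$ observations lie within $2R$ of each other, and by (4.4) the rest have height at most $(1+\eta)m$. For a given set of $m$ indices, the probability of this is at most

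$$e^{Cm}\int_{|x|>t-R}f^{(1-\theta\varepsilon)m}\cdot P(H_{n-m}\le(1+\eta)m)\le e^{-(1-2\varepsilon)E+Cn},$$

by (2.2), Lemma 2.4(iii) and (3.2). There are at most $2^n$ index sets.

*Case 3: $m=1$ and $H_n>1$.* By the choice of $R$, this is possible only if $k$ is everywhere positive. At the cost of a factor $n^2$, let $X_1$ be the observation nearest to $T_n$, and let $X_2$ be the next nearest. Put $r=|X_2-T_n|\ge R$, and let $\sigma$ be the least distance between two observations.

We claim that $\sigma\ge cr$. Since $1+k(\sigma)\le H_n\le1+\eta$, we have $\sigma>r_0$. Suppose $\sigma<r$, say $2^l\le r/\sigma<2^{l+1}$. Applying (3.1) at radius $r$, with $A=(3/\sigma)^d$, we obtain

$$k(\sigma)\le H_n-1\le C(r/\sigma)^dk(r)\le C(2^d\gamma)^lk(\sigma).$$

Hence $l$ is bounded, which proves the claim. It follows that at least $n-1$ observations have norm greater than $cr/3$. In particular the part with $r>\tau t/8$ is negligible.

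Otherwise $2^j\le r<2^{j+1}$ for some $j\ge0$ with $2^j\le\tau t/8$. Then $|X_1|>t-R$ and $|X_2-X_1|\le2^{j+2}\le\tau|X_1|$. By (2.2) and Lemma 2.4(iii), these conditions on $(X_1,X_2)$ have probability at most

$$C2^{jd}e^{-(1-2\varepsilon)G(2,t)}.$$

Moreover $X_3,\dots,X_n$ have height at most 2, and at least $n-3$ of them have norm greater than $c2^j/3$. By (3.2) and Lemma 2.4(i), (ii), the probability of this independent event is bounded both by

$$e^{-(1-\varepsilon)nJ(\delta_2/n)+Cn}\qquad\text{and by}\qquad n(C2^{-cj})^{n-3}.$$

Take the geometric mean of these two bounds, with weights $1-\varepsilon$ and $\varepsilon$. Once $c\varepsilon(n-3)\ge d+1$, the sum over $j$ converges, and the total is at most

$$\exp\big[-(1-2\varepsilon)\{G(2,t)+nJ(\delta_2/n)\}+Cn\big].$$

This proves (4.2). □

Theorem 4.2 and Lemma 4.1 give the following counterpart of Takeuchi's relation.

COROLLARY 4.3. *Let $\lambda_t$ solve $\int\log_+(f/\lambda_t)=\kappa W(t)$. Then*

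$$I(t)\sim\Lambda(\kappa W(t))=-\log\int\min(f,\lambda_t)\quad\text{as}\quad t\to\infty.\tag{4.5}$$

*The same holds with the upper limit in the definition of $I$. It also holds for $-n^{-1}\log P(|T_n|>t)$, uniformly in $n\ge W(t)$.*

Thus the loss enters the rate at infinity only through the number $\kappa$.

NOTE 4.4. For the standard normal density on the line, $G(m,t)\sim mt^2/2$ uniformly in $m$. The uniform density on $[-1/(2a),1/(2a)]$ minimizes $\int qV$ among $q\le a$, and (2.3) holds for every $\theta<1$. Hence $J(a)\sim1/(24a^2)$ as $a\to0$, and

$$-\log P(|T_n|>t)\sim\min_{m\ge2}\Big\{\frac{mt^2}2+\frac{n^3}{24\,\delta_m^2}\Big\}\quad\text{as}\quad\min(n,t)\to\infty.$$

If $n=o(t^{2/3})$, this is asymptotic to $t^2$, so that further observations bring no gain to first order. If $n/t^{2/3}\to\infty$, it is asymptotic to $\frac n2(3\kappa/4)^{2/3}t^{4/3}$. The individual packing constants govern the transition.

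NOTE 4.5. For fixed $n\ge2$, the bound (4.3) with $m=2$ gives $P(|T_n|>t)\ge(\int_{|x|>t}f^2)^{1+o(1)}$, whichever maximizer is chosen. For Cauchy data on the line, $T_n$ therefore has no absolute moment of order greater than 3 at any sample size.

## 5. Tauberian Property of the Rate

We write $R_\beta$ for the functions regularly varying at infinity with index $\beta$. We use the standard rules for their composition and inversion; see Bingham et al. (1987), Section 1.5. In Theorems 5.1 and 5.2 we add the following condition.

(A. 3) $V(x)\sim h(|x|)$ as $|x|\to\infty$, where $h$ is continuous and strictly increasing, with $h(0)=0$.

THEOREM 5.1. *Let $\beta>0$ and $\mu=\beta^2/(\beta+d)$. Then $h\in R_\beta$ if and only if $I\in R_\mu$. In that case*

$$I(t)\sim h(w(t)),\quad\text{where}\quad w(t)^d\,h(w(t))=Mh(t),\quad M=\frac{(\beta+d)\kappa}{\beta v}.\tag{5.1}$$

PROOF. We have $W\sim h$, and $I=o(h)$ by (4.5). So under either hypothesis $h$ grows at least like a power, and $\int f^\varepsilon<\infty$ for every $\varepsilon>0$. For $0<\varepsilon<1$ and small $\lambda$,

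$$c\lambda\le\int\min(f,\lambda)\le\lambda^{1-\varepsilon}\int f^\varepsilon.$$

Hence $\Lambda(y)\sim\ell$, where $\ell$ solves $\int(\ell-V)_+=y$.

Put $\Phi(\ell)=\int(\ell-h(|x|))_+dx$. From $(1-\varepsilon)h-C\le V\le(1+\varepsilon)h+C$ we get

$$\frac{\ell-C}{1+\varepsilon}\le\Phi^{-1}(y)\le\frac{\ell+C}{1-\varepsilon}.$$

Therefore $I\sim I_0$, where $I_0$ is defined by

$$\Phi(I_0(t))=\kappa h(t).\tag{5.2}$$

The function $\Phi$ is continuously differentiable, with $\Phi'(h(r))=vr^d$. Thus $U(\ell)=\ell\,\Phi'(\ell)/\Phi(\ell)$ satisfies

$$\frac1{U(h(r))}=d\int_0^1\Big(1-\frac{h(ur)}{h(r)}\Big)u^{d-1}du.\tag{5.3}$$

In particular $U\ge1$.

If $h\in R_\beta$, then $U\to1+d/\beta$ by (5.3). So $\Phi\in R_{1+d/\beta}$ and $I_0\in R_\mu$. Also $\Phi(h(w(t)))\sim\kappa h(t)$, which gives (5.1).

Conversely, let $I_0\in R_\mu$. Let $U_-$ and $U_+$ be the lower and upper limits of $U$ at infinity. For $0<u<1$, (5.2) gives

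$$\log\frac{h(t)}{h(ut)}=\int_{I_0(ut)}^{I_0(t)}U(\ell)\frac{d\ell}\ell.$$

Since $U\ge1$, we have $\limsup h(ut)/h(t)\le u^\mu$. Fatou's lemma in (5.3) then shows that $U_+<\infty$. The same identity now places all limit points of $h(ut)/h(t)$ in $[u^{\mu U_+},u^{\mu U_-}]$. Applying Fatou's lemma to (5.3) in both directions, we obtain

$$U_+\le1+\frac d{\mu U_-},\qquad U_-\ge1+\frac d{\mu U_+}.$$

Hence $U_++d/\mu\le U_+U_-\le U_-+d/\mu$, and so $U_+=U_-$. Therefore $h\in R_{\beta'}$ with $\beta'=\mu U_+=\mu(1+d/\beta')$. The only positive solution is $\beta'=\beta$. □

The index of the tail can thus always be recovered from the rate. Whether its asymptotic form can be recovered depends on the dimension.

THEOREM 5.2. *Let $f_1,f_2$ satisfy* (A. 1) *and* (A. 3), *with functions $h_1,h_2$, and let $I_1,I_2$ be their rates for the same loss.*

(i) *If $h_1\in R_\beta$ with $\beta>d$, then $I_1\sim I_2$ implies $h_1\sim h_2$.*

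(ii) *If $h_1(t)=c_1t^\beta$ with $0<\beta\le d$, then $f_2$ can be chosen so that $I_1\sim I_2$ while $h_2/h_1$ has no limit.*

PROOF. (i) By Theorem 5.1, $h_2\in R_\beta$ and $h_1(w_1(t))\sim h_2(w_2(t))$, where $w_i$ is given by (5.1). Put $g=\log(h_1/h_2)$. Then

$$g(t)=d\log\frac{w_1}{w_2}+o(1),\qquad g(w_1)=\log\frac{h_2(w_2)}{h_2(w_1)}+o(1).$$

Fix $d<\beta'<\beta$. Potter's bound (Bingham et al. (1987), Theorem 1.5.6) states that $\log\{h_2(y)/h_2(x)\}\ge\beta'\log(y/x)-o(1)$ as $x\to\infty$, uniformly in $y\ge x$. Hence

$$|g(t)|\le\frac d{\beta'}|g(w_1(t))|+o(1).\tag{5.4}$$

Since $w_1\in R_{\beta/(\beta+d)}$, we have $w_1(t)\to\infty$ and eventually $w_1(t)\le t$. So (5.4) gives $\max_{[1,T]}|g|\le(d/\beta')\max_{[1,T]}|g|+C$ for every $T\geq1$, and $g$ is bounded. Taking upper limits in (5.4) now gives $g\to0$.

(ii) Put $B=d/\beta\ge1$ and $A=1+B$, and define

$$\omega(\xi)=\xi^{\log B/\log A}\cos(\pi\log\xi/\log A).$$

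Then $\omega(A\xi)=-B\omega(\xi)$, and $\omega'(\xi)\to0$ as $\xi\to\infty$. Let

$$s(\xi)=\xi-\frac{A\,\omega(\xi)}{\beta(A+B)}+\frac{\log M}d.$$

Since $s'(\xi)\to1$, the formula

$$h_2(e^{s(\xi)})=c_1\exp\{\beta s(\xi)+\omega(\xi)\}$$

defines $h_2(t)$ for large $t$, and $th_2'(t)/h_2(t)\to\beta$. Extend $h_2$ to $[0,\infty)$ as in (A. 3), and take $f_2$ proportional to $e^{-h_2(|x|)}$. Then $h_2\in R_\beta$, (A. 1) holds, and $h_2/h_1$ has no limit.

Substitution gives

$$\beta s(A\xi)+\log M=(\beta+d)s(\xi)+A\omega(\xi).$$

So at $t=e^{s(A\xi)}$, the solutions of (5.1) are $w_2=e^{s(\xi)}$ and $w_1=e^{s(\xi)+\omega(\xi)/\beta}$. They satisfy $h_1(w_1)=h_2(w_2)$. Every large $t$ has this form, so $I_1\sim I_2$. □

For example, the asymptotic form of the rate identifies a normal tail, in the sense that $h(t)\sim t^2/2$, on the line but in no higher dimension.

The last theorem treats power tails. It does not need (A. 3).

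THEOREM 5.3. *Let $\nu>0$. Then $P(|X_1|>t)=t^{-\nu+o(1)}$ if and only if $I(t)\sim(\nu/d)\log\log t$.*

PROOF. Write $G(r)=G(1,r)$. For $0<\varepsilon<1/2$, $r\ge1$ and $y>0$, we claim that

$$\min\Big\{(1-\varepsilon)G(r)-\log2,\ \frac{\varepsilon y}{vr^d}\Big\}\le\Lambda(y)\le G(r)+Cyr^{-d}e^{\varepsilon W(r)}.\tag{5.5}$$

If $a>\varepsilon/(vr^d)$, then $ay$ exceeds the second term of the minimum. Otherwise any density $q\le a$ gives mass at least $1-\varepsilon$ to $\{|x|>r\}$, and we apply (2.3) with $g=G(r)1_{\{|x|>r\}}$. This proves the lower bound. For the upper bound, take $q=e^{G(r)}f1_{\{|x|>r\}}$. Its divergence is $G(r)$, and $q\le e^{G(r)-W(r)}\le Cr^{-d}e^{\varepsilon W(r)}$ by Lemma 2.4(i).

Each of the two statements in the theorem implies $G(r)=O(\log r)$. This is clear for the first. Under the second, (4.5), Lemma 2.4(ii) and the continuity of $W$ give $\Lambda(y)=O(\log y)$. The assertion then follows from (5.5) with $y=r^{2d}$.

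Lemma 2.4 now shows that $W(t)$ is of exact order $\log t$. For $0<\zeta<1$, (5.5) therefore yields

$$\Lambda(r^{d(1-\zeta)})-o(1)\le G(r)\le(1+o(1))\Lambda(r^{d(1+\zeta)}).$$

Thus $G(r)\sim\nu\log r$ is equivalent to $\Lambda(y)\sim(\nu/d)\log y$. Since $\log W(t)\sim\log\log t$, the conclusion follows from (4.5). □

NOTE 5.4. Table 1 compares the asymptotic rates on the line. The entries for the median come from its binomial rate $-\frac12\log\{4F(t)(1-F(t))\}$. The other entries come from Theorems 5.1 and 5.3.

Table 1.

| Distribution | Median | Redescending estimate |
|---|---|---|
| Standard normal | $t^2/4$ | $\frac12(3\kappa/4)^{2/3}\,t^{4/3}$ |
| Laplace, $f(x)=e^{-\lvert x\rvert}/2$ | $t/2$ | $(\kappa t)^{1/2}$ |
| Cauchy | $\frac12\log t$ | $\log\log t$ |

These results concern the global minimizer at a fixed scale. They do not cover estimates with a data-dependent scale, roots selected near a preliminary estimate, or unbounded losses.
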